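# Degree constrained covers of crossing supermodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing edges of a digraph, without costs, so that they cover an integer-valued crossing supermodular function and obey degree bounds at $t$ given nodes. The main example is the degree-constrained $k$-edge-connected spanning subgraph problem. The known additive guarantee for this problem grows linearly with the largest requirement. We prove one that does not depend on the requirements: if the LP relaxation is feasible, then there is a cover that exceeds each degree bound by $O(\log t/\log\log t)$. There is also a cover whose excess is $O(\log t)$ at every node and $O(1)$ on average. Given an oracle of minimum cut type, which is available for $k$-edge-connectivity, both covers can be found in polynomial time.

## 1 Introduction and main result

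Let $D=(V,E)$ be a loopless digraph, possibly with parallel edges. For $X\subseteq V$, the sets of edges entering and leaving $X$ are denoted by $\delta^{in}(X)$ and $\delta^{out}(X)$, and their union by $\delta(X)$. For $x:E\to\mathbb R$ and $F\subseteq E$ we write $x(F)=\sum_{e\in F}x(e)$.

A set $X$ *splits* a set $A$ if $A\cap X$ and $A-X$ are both nonempty. Two sets $X,Y\subseteq V$ *cross* if $X$ splits both $Y$ and $V-Y$. A function $p:2^V\to\mathbb Z\cup\{-\infty\}$ with $p(\emptyset)=p(V)=0$ is *crossing supermodular* if $p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$ whenever $X$ and $Y$ cross. A vector $x:E\to[0,1]$ is a *fractional cover* of $p$ if

$$x(\delta^{in}(X))\ge p(X)\qquad\text{for every }X\subseteq V. \tag{1}$$

An edge set is a *cover* if its characteristic vector satisfies (1). In the *degree-constrained covering problem* we are also given a node set $T\subseteq V$, and we look for a cover that obeys upper bounds on the in-degrees, out-degrees or total degrees of the nodes in $T$.

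If $p(X)=k$ for all $\emptyset\ne X\subsetneq V$, the covers are the $k$-edge-connected spanning subgraphs. The case $k=1$ already contains the Hamiltonian cycle problem, so some violation of the degree bounds has to be allowed. The question is how small an *additive* violation can be guaranteed.

A violation of 1 suffices for spanning trees, by the results of Fürer and Raghavachari [3] and Singh and Lau [11]. Király and Lau [6] proved the same for $0-1$ submodular flows, and hence for directed cut covers and for $k$-edge-connected *reorientations*. These problems are described by integral polyhedra when there are no degree bounds. This is not true of system (1), and the guarantees known for $k$-edge-connected *subgraphs* of digraphs are much weaker.

Lau, Naor, Salavatipour and Singh [8] approximate the degree bounds within a constant factor. Bansal, Khandekar and Nagarajan [1] obtain an additive violation of 4 when $p$ is intersecting supermodular. For crossing supermodular $p$ they take the union of two covers, and the violation becomes $\max p+4$. To our knowledge this is the best additive bound known. For the smallest maximum out-degree of a $k$-edge-connected subgraph it gives the ratio $2+4/k$.

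In undirected Steiner network problems, a violation linear in the largest requirement is unavoidable relative to the LP, as shown by Lau and Singh [9]. For undirected $k$-edge-connectivity, Kumar and Swamy [7] get a constant violation by giving up a constant amount of connectivity.

We show that for crossing supermodular functions the dependence on the requirements can be removed, with all requirements met exactly. For the algorithmic statements we assume the following oracle.

(O) Given nonnegative rational weights $w$ on the ordered pairs of nodes, find a set $\emptyset\neq X\subsetneq V$ that minimizes $\sum_{u\notin X,\,v\in X}w(u,v)-p(X)$.

For $k$-edge-connectivity this is a minimum cut computation. If $p$ is finite and given by its values, it reduces to submodular function minimization [5].

**Theorem 1.1.** *Let $x$ be a fractional cover of an integer-valued crossing supermodular function $p$, let $T\subseteq V$, and let $q\ge2$ be an integer. Then there are a cover $F\subseteq E$ and positive integers $h(v)$ $(v\in T)$ such that*

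$$|F\cap\delta^{in}(v)|\le x(\delta^{in}(v))+1120q+3h(v),$$
$$|F\cap\delta^{out}(v)|\le x(\delta^{out}(v))+1120q+3h(v)$$

*for every $v\in T$, and for every $j\geq 0$ at most $|T|/q^j$ nodes have $h(v)>j$. In particular, $h(v)\le1+\log_q|T|$. If $x$ is rational and oracle* (O) *is available, then $F$ can be found in polynomial time.*

Let $t=|T|$. With $q$ about $\log t/(\log\log t)^2$, each in-degree and out-degree in $T$ exceeds its fractional value by at most

$$(3+o(1))\,\frac{\log t}{\log\log t}.$$

This improves on $\max p+4$ as soon as the largest requirement is above this threshold. With $q=2$ we have $\sum_{v\in T}h(v)\le2t$, so the excess is $O(\log t)$ everywhere and its average is bounded by an absolute constant. We have not tried to optimize the constants.

The theorem rests on the following lemma, which is proved in Sections 2 and 3. An edge $e$ is called *fractional* if $0<x(e)<1$.

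**Lemma 1.2.** *Let $x$ be a fractional cover of $p$, and let $W\ne\emptyset$ be a node set that contains an endnode of every fractional edge. Then there is a fractional cover $x'$ such that*

1. *$x'(e)=x(e)$ whenever $x(e)\in\{0,1\}$;*
2. *$x'(\delta^{in}(v))=x(\delta^{in}(v))$ and $x'(\delta^{out}(v))\le x(\delta^{out}(v))+3$ for every $v\in W$;*
3. *at most $560|W|$ edges with tail in $W$ are fractional in $x'$.*

*Proof of Theorem 1.1.* Start with $W=T$, and repeat the following round while $W$ is nonempty.

- Give value 1 to each fractional edge that has no endnode in $W$.
- Apply Lemma 1.2. Then apply it to the reversed digraph and the crossing supermodular function $X\mapsto p(V-X)$.
- Remove from $W$ each node that is incident to at most $1120q$ fractional edges.

When $W$ is empty, give value 1 to the remaining fractional edges. The vector is a fractional cover throughout, so we end with a cover $F$.

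An integer value is never changed. Hence after the second step of a round, the fractional edges have at most $1120|W|$ ends in $W$ altogether. At most $|W|/q$ nodes therefore stay in $W$.

Let $h(v)$ be the number of rounds that start with $v\in W$. Each of these rounds increases the in-degree and the out-degree of $v$ by at most 3. Afterwards at most $1120q$ edges at $v$ can change. The running time is discussed in Section 4. □

The outer loop is iterative relaxation in the sense of [8, 11], and rounding up the edges away from the constrained nodes comes from [1]. The counting in Section 2 is related to the token arguments of [1, 6]. Here, however, the count does not produce a node of small degree. It shows instead that almost all fractional edges come in groups of four with a rigid structure. The new step, in Section 3, rounds these groups by leaving the polyhedron (1). We prove that the resulting errors do not add up on any cut, and that all of them can be repaired at a cost of 3 in the out-degree of each node of $W$.

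The main application is obtained by solving the LP relaxation for $p\equiv k$ and rounding its solution.

**Corollary 1.3.** *Given an integer $k$ and a $k$-edge-connected digraph on $n$ nodes, one can find in polynomial time a $k$-edge-connected spanning subgraph whose maximum degree exceeds the smallest possible by $O(\log n/\log\log n)$. The same holds for maximum out-degree and for maximum in-degree. The implied constant does not depend on $k$.*

The optimum is at least $k$, so the approximation ratio is $1+o(1)$ when $k$ grows faster than $\log n/\log\log n$. The same additive bound holds for augmenting a given digraph to a $k$-edge-connected one from a list of candidate edges, since the residual requirement is crossing supermodular. The constant vector $x\equiv k/\lambda$ gives a purely graph-theoretic consequence.

**Corollary 1.4.** *For $1\le k\le\lambda$, every $\lambda$-edge-connected digraph on $n$ nodes has a $k$-edge-connected spanning subgraph in which each in-degree and out-degree is at most $k/\lambda$ times its original value plus $O(\log n/\log\log n)$.*

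Integer lower bounds on in-degrees and out-degrees can be imposed without any violation. Singletons and their complements cross no set, so such bounds can be built into $p$.

We do not know whether the term $\log t/\log\log t$ can be replaced by a constant at every node. We also make no claim about costs. Already for arborescences, a constant additive violation cannot be combined with a cost within a constant factor of the LP optimum [1].

## 2 Structure of the basic solutions

For $y:E\to[0,1]$, let $s_y(X)=y(\delta^{in}(X))-p(X)$. The set $X$ is *tight* for $y$ if $s_y(X)=0$. If $X$ and $Y$ cross, then

$$s_y(X)+s_y(Y)\ge s_y(X\cap Y)+s_y(X\cup Y)+y(E_{X,Y}), \tag{2}$$

where $E_{X,Y}$ is the set of edges between $X-Y$ and $Y-X$, in either direction. A *crossing family* is a family that contains the intersection and the union of any two crossing members.

**Claim 2.1.** *If $A\cup B=V$, then the sets that do not split both $A$ and $B$ form a crossing family.*

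*Proof.* Suppose that $X$ does not split $A$ and $Y$ does not split $B$. One of $X,V-X$ is disjoint from $A$, and one of $Y,V-Y$ is disjoint from $B$. These two sets are disjoint from each other, so $X$ and $Y$ do not cross. Thus two crossing members leave the same one of $A,B$ unsplit, and so do their intersection and union. □

The case $B=V-A$ has the following consequence. If $X$ crosses a member $Y$ of a cross-free family, then each of $X\cap Y$ and $X\cup Y$ crosses fewer members of the family than $X$ does. This gives the standard uncrossing statement below (cf. [2, 4, 10]).

**Claim 2.2.** *Let $\mathcal N$ be a crossing family on which $s_y\ge0$, and let $\mathcal F$ be a maximal cross-free family of tight members of $\mathcal N$. On the edges with $y(e)>0$, the characteristic vectors of the sets $\delta^{in}(X)$, $X\in\mathcal F$, span those of all tight members of $\mathcal N$.*

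*Proof.* Otherwise take a tight $X\in\mathcal N$ outside the span that crosses as few members of $\mathcal F$ as possible. By maximality it crosses some $Y\in\mathcal F$. By (2), the sets $X\cap Y$ and $X\cup Y$ are tight and $y(E_{X,Y})=0$. So the vectors of $X$ and $Y$ have the same sum as those of $X\cap Y$ and $X\cup Y$. The last two are in the span by the choice of $X$, a contradiction. □

We now begin the proof of Lemma 1.2. Consider the polytope of fractional covers that agree with $x$ on its integer edges and have the same in-degrees and out-degrees as $x$ in $W$. We may assume that $x$ is a vertex of this polytope.

Let $m$ be the number of fractional edges. In this section every equation is regarded as an equation in the fractional edges, with the integer edges moved to the right-hand side. By Claim 2.2, there is a cross-free family $\mathcal F$ of tight sets whose equations are linearly independent and

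$$m\le|\mathcal F|+2|W|. \tag{3}$$

Fix a node $r\in W$. The members of $\mathcal F$ that avoid $r$ are the *in-sets*, and the complements of the other members are the *out-sets*. A set may be of both kinds. Together they form a laminar family $\mathcal H$.

The *trace* of a set is its intersection with $W$. The nonempty traces of the members of $\mathcal H$ form a laminar family, so there are fewer than $2|W|$ of them. The members with a given nonempty trace form a chain.

A fractional edge has at most one endnode outside $W$, which we call its *free end*. Suppose that the free end $v$ lies in a member of $\mathcal H$ with nonempty trace, and let $A$ be the trace of the smallest such member. We call $A$ the *level* of the edge. The edge is *descending* if it goes from $W-A$ to $v$ or from $v$ to $A$. It is *ascending* if it goes from $A$ to $v$ or from $v$ to $W-A$.

We derive two kinds of equations from $\mathcal F$.

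- *Side equations.* Let $I$ be an in-set with empty trace. From its equation subtract those of the maximal in-sets properly contained in $I$. The result has coefficient 1 on the fractional edges for which $I$ is the smallest in-set containing the head, and 0 elsewhere. Out-sets with empty trace are treated in the same way, with tails in place of heads.

- *Chain equations.* Let $S\subset S'$ be consecutive among the in-sets with a nonempty trace $A$. We call $S'-S$ a *gap*. Subtract the equation of $S$ from that of $S'$. The result contains exactly the descending edges with free end in the gap. The coefficient is $+1$ if the tail is in $W$ and $-1$ if the head is in $W$. Two consecutive out-sets with trace $A$ similarly give an equation on the ascending edges with free end in their difference, again with a sign that depends only on which end is in $W$. All edges in these equations have level $A$.

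Each fractional edge occurs in at most one side equation and at most one chain equation. The equations arise from those of $\mathcal F$ by a triangular transformation, so they are linearly independent. Their right-hand sides are integers, so each contains at least two edges. An equation with exactly two edges reads $x(e)+x(f)=1$ or $x(e)=x(f)$.

A member of $\mathcal H$ with nonempty trace cannot split a member with empty trace. Hence

(∗) the free ends of two edges in a common side equation lie in the same members of $\mathcal H$ with nonempty trace.

Call a fractional edge *good* if it occurs in a side equation and in a chain equation, and both have exactly two edges. The other fractional edges are *bad*.

**Claim 2.3.** *There are at most $36|W|$ bad edges.*

*Proof.* Let there be $a$ side equations and $b$ chain equations. Every member of $\mathcal F$ yields one of them, except for the smallest in-set and the smallest out-set of each nonempty trace. So (3) gives $m\le a+b+6|W|$.

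An equation with $\ell\ge3$ edges satisfies $\ell\le3(\ell-2)$. Hence at most $3(m-2a)$ fractional edges are not in a two-edge side equation. Similarly, at most $3(m-2b)$ are not in a two-edge chain equation. The sum of these numbers is $6(m-a-b)\le36|W|$. □

The *mate* of a good edge is the other edge of its side equation. The two edges have the same level by (∗), and either both tails or both heads are in $W$. One of them is ascending and the other is descending. Indeed, otherwise they would occur with equal signs in the same two-edge chain equation, and this equation would be a multiple of their side equation.

A gap is *clean* if every fractional edge incident to it is good. The chain equation of a clean gap consists of two descending edges $f_1,f_2$. Their mates $e_1,e_2$ are ascending and are incident to the gap by (∗). Every ascending edge at the gap has a descending mate there, so these four are the only fractional edges incident to the gap.

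A *cell* is a clean gap at which some fractional edge has its tail in $W$. We number its edges so that the tails of $f_1$ and $e_1$ are in $W$. The *level* of the cell is the common level of its edges, and its *value* is $x(f_1)$.

**Claim 2.4.** *At most $216|W|$ fractional edges with tail in $W$ belong to no cell. At most $74|W|$ different pairs (level, value) occur among the cells.*

*Proof.* Let $\beta\le36|W|$ be the number of bad edges. The gaps are disjoint, so at most $\beta$ of them are not clean. Hence at most $2\beta$ good descending edges are not incident to a clean gap. If a good ascending edge is not incident to a clean gap, then its mate is bad or is one of these $2\beta$ edges. In total at most $\beta+2\beta+3\beta$ fractional edges are not incident to a clean gap. This proves the first statement.

For the second, partition the fractional edges into the classes connected by the two-edge equations. A class contains at most two values, of the form $\alpha$ and $1-\alpha$. If one of its edges has a level, then all of them have that level.

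By linear independence, a class of $\ell$ edges has at most $\ell$ two-edge equations. If it has exactly $\ell$, then their solution is unique, so it is the constant $1/2$. There are at least $m-\beta$ two-edge equations in total, because each good edge occurs in two of them. Hence at most $\beta$ classes contain a value other than $1/2$. They account for at most $2\beta$ pairs, and fewer than $2|W|$ pairs have value $1/2$. □

## 3 Rounding the cells

Let the cells be $C_i=S_i'-S_i$, with levels $A_i$ and values $\alpha_i$. Both $A_i$ and $W-A_i$ are nonempty, the latter because it contains $r$.

Let $\mathcal S$ be the laminar family of all the sets $S_i$ and $S_i'$. Its members are in-sets with nonempty trace. Since $S_i$ and $S_i'$ are consecutive,

$$\text{a member of }\mathcal S\text{ that meets }C_i\text{ contains }S_i'. \tag{4}$$

We say that cell $j$ is *above* cell $i$ if $S_i'\subseteq S_j$. By (4), the cells whose level contains a given node are linearly ordered by this relation.

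There are two types of cells. The table shows their edges, and defines a vector $d_i$ that is zero on all other edges.

| edge | type I | $d_i$ | type II | $d_i$ |
|---|---|---|---|---|
| $f_1$ | $W-A_i\to C_i$ | $+1$ | $W-A_i\to C_i$ | $+1$ |
| $e_1$ | $A_i\to C_i$ | $-1$ | $A_i\to C_i$ | $-1$ |
| $f_2$ | $W-A_i\to C_i$ | $-1$ | $C_i\to A_i$ | $+1$ |
| $e_2$ | $A_i\to C_i$ | $+1$ | $C_i\to W-A_i$ | $-1$ |

The vector $d_i$ preserves the chain equation of the cell and its two side equations. Thus $x+\tau d_i$ lies in $[0,1]^E$ exactly for $\tau\in J_i:=[-\alpha_i,1-\alpha_i]$. The four edges are fractional in the interior of $J_i$ and integer at its ends.

A set $X$ *respects* cell $i$ if it does not split both $S_i'$ and $V-S_i$. Let $\mathcal N$ be the family of sets that respect every cell. By Claim 2.1, $\mathcal N$ is a crossing family. By (4), it contains the members of $\mathcal S$ and their complements.

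**Claim 3.1.** *For $X\in\mathcal N$, the number $d_i(\delta^{in}(X))$ depends only on $i$ and the trace of $X$.*

*Proof.* No member of $\mathcal N$ splits $C_i$. So it is enough to compare sets $X,X'\in\mathcal N$ with the same trace for which $C_i\subseteq X$ and $C_i\cap X'=\emptyset$. Then $X$ contains one of $S_i'$ and $V-S_i$, and $X'$ is disjoint from one of them. It follows that the common trace is $A_i$ or $W-A_i$.

For a cell of type I, both numbers are now 0. For a cell of type II, both are $+1$ if the trace is $A_i$, and both are $-1$ if the trace is $W-A_i$. □

We make two preparations for the repair step.

- For each pair (level, value), we *freeze* the topmost cell having that pair.
- For each $u\in W$ we build an edge set $P_u$. Go through the cells whose level contains $u$, from the top down. At each cell, frozen or not, add its ascending edges with tail $u$ to $P_u$. Stop when $|P_u|-x(P_u)\ge1$, or when no cell is left.

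A cell contributes at most two edges, so $|P_u|-x(P_u)<3$.

Now consider the vectors $y=x+\sum_i\tau_id_i$, where the variables $\tau_i$ satisfy

$$\tau_i\in J_i\ \text{ for every cell},\qquad \tau_i=0\ \text{ for every frozen cell}, \tag{5}$$
$$y(Q)=x(Q)\qquad\text{for }Q=\delta^{in}(u),\ \delta^{out}(u),\ P_u\quad(u\in W), \tag{6}$$
$$y(Q)=x(Q)\qquad\text{for }Q=\delta^{in}(S_i),\ \delta^{out}(S_i)\quad\text{and every }i, \tag{7}$$
$$y(\delta^{in}(X))\ge p(X)\qquad\text{for every }X\in\mathcal N. \tag{8}$$

This polytope contains $\tau=0$. Take one of its vertices, and let $y$ be the corresponding vector. Define

$$x'(e)=\begin{cases}1&\text{if }e\in P_u\text{ for some }u\in W,\\ y(e)&\text{otherwise.}\end{cases}$$

Property 1 of Lemma 1.2 is clear. Property 2 follows from (6), because the edges of $P_u$ have tail $u$ and head outside $W$. The next claim is property 3.

**Claim 3.2.** *At most $560|W|$ edges with tail in $W$ are fractional in $x'$.*

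*Proof.* Call a cell *open* if it is not frozen and $\tau_i$ is in the interior of $J_i$. Since $\tau$ is a vertex, the number of open cells is the rank of the tight constraints among (6)–(8), restricted to the variables of the open cells.

There are $3|W|$ constraints in (6). By Claim 3.1, there are at most $4|W|$ different ones in (7).

The edges of open cells have $y(e)>0$. So by Claim 2.2, the tight constraints of (8) are spanned, on these variables, by those of a cross-free family. The traces of its members form a cross-free family on $W$, which has at most $4|W|$ members besides $\emptyset$ and $W$. By Claim 3.1 the coefficients of a constraint depend only on the trace, and they vanish for the traces $\emptyset$ and $W$.

Hence at most $11|W|$ cells are open. By Claim 2.4, at most $74|W|$ cells are frozen, and the number of edges in question is at most $(216+4\cdot74+4\cdot11)|W|\le560|W|$. □

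It remains to show that $x'$ is a fractional cover. By (7) and Claim 3.1, $x$ and $y$ have the same total value on the edges entering any member of $\mathcal S$, and also on the edges leaving it. In particular, the members of $\mathcal S$ are tight for $y$. We first describe the violated sets that cross no member of $\mathcal S$.

**Claim 3.3.** *Suppose that $X$ crosses no member of $\mathcal S$ and $s_y(X)<0$. Then $V-S_i'\subseteq X\subseteq V-S_i$ for some cell $i$. Moreover, cell $i$ or a cell above it has an ascending edge $e$ with tail in $A_i$ such that $e$ enters $X$ and*

$$s_y(X)\ge y(e)-1.$$

*Proof.* By (8), $X$ splits both $S_i'$ and $V-S_i$ for some $i$. As $X$ crosses neither $S_i$ nor $S_i'$, it splits neither $S_i$ nor $V-S_i'$. So outside $C_i$ it agrees with a set

$$X_0\in\{\emptyset,\ V,\ S_i,\ V-S_i'\}.$$

We have $y(\delta^{in}(X_0))=x(\delta^{in}(X_0))$. The only fractional edges incident to $C_i$ are the four edges of the cell. Therefore

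$$s_y(X)=s_x(X)+\tau_i\gamma,\qquad\text{where }\ \gamma=d_i(\delta^{in}(X))-d_i(\delta^{in}(X_0)). \tag{9}$$

Suppose first that $X_0\in\{\emptyset,V,S_i\}$. Then $x(\delta^{in}(X_0))$ is an integer. At the ends of $J_i$ all edges incident to $C_i$ have integer values, so the function $\tau\mapsto s_x(X)+\tau\gamma$ is an integer there. It is nonnegative at $\tau=0$, and both ends have distance less than 1 from 0. So if $|\gamma|\le1$, it is nonnegative on all of $J_i$, contradicting $s_y(X)<0$.

The table shows that $|\gamma|\le1$ with one exception: the cell is of type I, $X\subseteq C_i$, and $X$ is entered by exactly one edge of each of the pairs $\{e_1,f_1\}$ and $\{e_2,f_2\}$.

In this exceptional case, consider the two in-sets that define the side equations of the pairs, and let $I$ be one that does not contain the other. Then $I\subseteq C_i$, and the fractional edges entering $I$ are those of one pair. Hence $I$ is tight for $y$, and it crosses $X$. The sets $X\cap I$ and $X\cup I$ lie in $C_i$ and are entered by one and by three edges of the cell, respectively. Formula (9) applies to both with $|\gamma|=1$, so $s_y$ is nonnegative on both. Now (2) gives $s_y(X)\ge0$, again a contradiction.

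Thus $X_0=V-S_i'$, which is the first statement. Of the four edges of the cell, only $e_1$ and $e_2$ can enter $X$, and $\tau_i\gamma<0$ by (9). There are three possibilities.

- The cell is of type I, and exactly one edge $e\in\{e_1,e_2\}$ enters $X$. Then $s_y(X)\ge\tau_i\gamma=y(e)-x(e)\ge y(e)-1$.
- The cell is of type II, and both edges enter $X$. Then $\gamma=-1$, and the same computation holds with $e=e_1$.
- The cell is of type II, and neither edge enters $X$. Then $\gamma=1$ and $s_y(X)\ge\tau_i\ge-\alpha_i$. As $\tau_i\ne0$, the cell is not frozen, so above it there is a frozen cell with the same level and value. Let $e$ be the edge $e_1$ of that cell. Its tail is in $A_i$ and its head is outside $S_i'$, so it enters $X$. Finally, $y(e)=x(e)=1-\alpha_i$. □

**Claim 3.4.** *The vector $x'$ is a fractional cover of $p$.*

*Proof.* We first show that $s_y(X)\ge0$ whenever $r\notin X$, by induction on the number of members of $\mathcal S$ that $X$ crosses. If there is none, this follows from Claim 3.3, since $r\in V-S_i'$ for every $i$. If $X$ crosses $S\in\mathcal S$, then $X\cap S$ and $X\cup S$ avoid $r$ and cross fewer members. As $S$ is tight for $y$, inequality (2) completes the induction.

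Now let $r\in X$. If $X$ crosses some $S\in\mathcal S$, then $X\cap S$ avoids $r$, so

$$s_y(X)\ge s_y(X\cap S)+s_y(X\cup S)\ge s_y(X\cup S).$$

Repeating this step, we reach a set $X^*$ that crosses no member of $\mathcal S$ and has $s_y(X)\ge s_y(X^*)$. It is the union of $X$ and some members of $\mathcal S$. Since $x'\ge y$, we are done unless $s_y(X^*)<0$.

In that case apply Claim 3.3 to $X^*$. We get a cell $i$ and an edge $e$ with tail $u\in A_i$ such that $s_y(X)\ge y(e)-1$. The node $u$ is not in $X^*$, so none of the members of $\mathcal S$ that were added to $X$ contains $u$. By (4), these members are disjoint from every cell whose level contains $u$. Consequently, an edge of $P_u\cup\{e\}$ enters $X$ if and only if it enters $X^*$.

If $e\in P_u$, then $e$ enters $X$ and $x'(e)=1$, so

$$s_{x'}(X)\ge s_y(X)+1-y(e)\ge0.$$

If $e\notin P_u$, then the construction of $P_u$ stopped before reaching the cell of $e$. Hence $|P_u|-x(P_u)\ge1$, and all edges of $P_u$ belong to cells above cell $i$. Their heads are outside $S_i'$, so they all enter $X^*$, and hence $X$. By (6),

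$$s_{x'}(X)\ge s_y(X)+|P_u|-y(P_u)\ge-1+|P_u|-x(P_u)\ge0.\qquad\square$$

This completes the proof of Lemma 1.2.

## 4 Running time

One application of Lemma 1.2 needs a vertex of each of two polytopes, and a maximal cross-free family of tight sets. Everything else is elementary.

By adding weights larger than $\max p$ on suitable pairs, we can use (O) to search for a tight or violated set under three kinds of restrictions: the set must contain given nodes, avoid given nodes, and leave given sets unsplit.

Separation over (1) is a direct call to (O). For separation over (8), let $Y$ denote the one of $X$ and $V-X$ that avoids $r$. Then $X$ leaves $V-S_i$ unsplit if and only if $Y\subseteq S_i$. The sets $S_i$ that contain $Y$ are determined by the smallest one, if there is any. We try every possibility, forbidding $X$ to split $V-S_i$ for these indices and to split $S_i'$ for the others. Vertices of both polytopes can therefore be found by the ellipsoid method [5].

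The same device searches the tight sets that cross no member of a given cross-free family $\mathcal F$. By branching on the nodes, we can list $|\mathcal F|+1$ such sets, or all of them if there are fewer. So we either enlarge $\mathcal F$ or find that it is maximal. A cross-free family has $O(|V|)$ members, so this takes polynomial time.

Finally, the linear programs have integer coefficients of bounded size. Passing to a vertex multiplies the common denominator of the current vector by a determinant whose encoding length is polynomial in $|E|$. There are at most $1+\log_2|T|$ rounds, so all numbers have polynomial length. This proves the algorithmic part of Theorem 1.1.
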